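# The Tail Cannot Be Clipped Away: Optimal High Probability Rates for Private Gradient Methods with Heavy Tails

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private gradient methods clip per-sample gradients. Under heavy tails, a small threshold causes bias and a large one requires more noise. Let $\tau=\sqrt{d\log(1/\delta)}/(n\epsilon)$. For smooth non-convex losses with sub-Weibull gradient noise of index $\theta$, Sha et al. obtain empirical gradient norm $\widetilde O(\tau^{1/4})$ and seek to reduce the dependence on $\theta$. We show that the optimal rate is $\Theta(\tau^{2/3}\log^{\theta/3}(1/\tau))$ among first-order methods with private iterates and subexponentially many queries. If the noise has only a finite $p$-th moment, the rate for $p>2$ is $\widetilde\Theta(\tau^{2(p-1)/(3p-2)})$ in the same class. For $1<p\le2$ it is $\Theta(\tau^{1-1/p})$, which is optimal among all private algorithms. The upper bounds hold with high probability and need no bound on the gradient. The lower bounds use a multiscale chain function that stays hard when only the tail samples carry it.

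## 1 Introduction

DPSGD [1] trains a model by clipping each per-sample gradient and perturbing the average with Gaussian noise. Its privacy analysis covers the whole sequence of iterates, so intermediate models can be released. Its utility analysis often assumes a Lipschitz loss, for which clipping can be made inactive.

Gradient noise in deep learning is often heavy-tailed [19, 25], and then clipping introduces bias. Sha et al. [18] study this effect for sub-Weibull noise. Their algorithm, DC-DPSGD, gives separate thresholds to body and tail gradients. Their main theorem bounds the average of $\min\{\|\nabla L_S\|,\|\nabla L_S\|^2\}$ over the iterates by $\widetilde O(\tau^{1/2})$, with a reduced weight on the $\theta$-dependent logarithms. This certifies gradient norm $\widetilde O(\tau^{1/4})$.

For Lipschitz losses, variance reduction already achieves $\tau^{2/3}$ [2, 17, 21]. The known lower bounds for heavy tails come from estimating a single mean, and do not say how tails interact with a long non-convex trajectory. We therefore ask: *what is the best gradient norm attainable under heavy tails, and how much of the tail dependence can any clipping rule remove?*

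We prove that the answer is governed by
$$
b(c)+c\tau+(\beta\Delta c\tau^2)^{1/3}.\tag{1}
$$
Here $b(c)$ is the clipping loss at threshold $c$, $\beta$ is the smoothness, and $\Delta$ is the initial suboptimality. The upper bound follows from a short analysis of a clipped gradient-difference method. Most of the work goes into showing that the last term must be paid at the tail threshold $c$, although very few samples have gradients that large. Our contributions are as follows.

- For sub-Weibull noise, we improve the rate of [18] to $O(\tau^{2/3}\log^{\theta/3}(1/\tau))$ and remove its bounded-gradient assumption. We prove a lower bound for methods with private iterates that matches up to a constant depending only on $\theta$.
- For finite $p$-th moments, we determine the exponent for every $p>1$. For $p\le 2$, non-convex optimization has the same rate as private mean estimation. For $p>2$, it is polynomially harder for methods with private iterates.
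- If only the empirical risk is smooth, we show that the optimal exponent for these methods becomes $(p-1)/(2p-1)$.

## 2 Related Work

**Heavy-tailed private optimization.** Heavy-tailed private mean estimation and convex optimization are studied in [3, 4, 13, 14], where the exponent $1-1/p$ appears. Besides [18], high probability non-convex guarantees are given in [22] for clipped SGD with a fixed threshold, and in [5] for correlated noise with a threshold schedule.

**Private stationary points.** Normalized DPSGD attains $\tau^{1/2}$ under an almost sure noise bound [24]. Gradient differences [10] give $\tau^{2/3}$ for Lipschitz losses [2, 17, 21], also with high probability up to logarithms [12]. Our estimator is that of DIFF2 [17], which already clips gradients and their differences separately. Lowy et al. [15] obtain $\widetilde O(d^{1/6}\tau)$ for Lipschitz losses with a near-minimizer in a bounded set, using exponentially many function evaluations.

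**Lower bounds.** Arora et al. [2] prove an $\Omega(\tau)$ bound for Lipschitz losses. The closest argument to ours is that of Menart and Nikolov [16]. They add up the information needed to learn many hidden vectors, in order to bound the running time of convex optimization with private oracles. We also use:

- hidden chains [9];
- fingerprinting [7], in the integration-by-parts form of [8];
- replication of records, to gain $\sqrt{\log(1/\delta)}$ [20];
- placement of a hard instance on a small subpopulation [4].

Our chain stores its progress in the manner of a Fenwick tree [11]. A different recursive construction, for non-private optimization in fixed dimension, appears in [26].

## 3 Preliminaries

### 3.1 Notations

For a dataset $S=(z_1,\dots,z_n)$, let $L_S(w)=\frac1n\sum_i\ell(w,z_i)$ with $w\in\mathbb R^d$. Norms are Euclidean, and $\mathrm{clip}_c$ is the projection onto the centered ball of radius $c$. Throughout, $0<\epsilon\le1$ and $\Lambda:=\log(1/\delta)\ge1$. For a failure probability $\gamma\in(0,1)$, put
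$$
\tau=\frac{\sqrt{d\Lambda}}{n\epsilon},\qquad \tau_\gamma=\frac{\sqrt{(d+\log(n/\gamma))\Lambda}}{n\epsilon}.
$$
The noise magnitudes and the clipping loss are
$$
G_i(w)=\|\nabla\ell(w,z_i)-\nabla L_S(w)\|,\qquad b(c)=\sup_w\frac1n\sum_i(G_i(w)-c)_+ .
$$

**Definition 3.1 (Differential Privacy).** An algorithm $\mathcal M$ is $(\epsilon,\delta)$-DP if $\mathbb P(\mathcal M(S)\in U)\le e^\epsilon\,\mathbb P(\mathcal M(S')\in U)+\delta$ for all events $U$ and all $S,S'$ that differ in one record.

**Definition 3.2 (Private Iterates).** A *$Q$-query method* chooses points $w_1,\dots,w_Q$ adaptively and outputs $\hat w=w_Q$. It accesses the data only through the exact values and gradients of all $n$ losses at these points. It has *private iterates* if $S\mapsto(w_1,\dots,w_Q)$ is $(\epsilon,\delta)$-DP.

The definition allows arbitrary per-sample processing, including subsampling, projection, body/tail classification, adaptive thresholds and correlated noise.

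### 3.2 Assumptions

We always assume $L_S(0)-\inf L_S\le\Delta$. We use one of two tail conditions, each for all $w$. The first is the condition of [18] for a record drawn uniformly from $S$.

**Assumption 3.1 (Sub-Weibull Noise).** For some $\theta\ge1/2$, we have $\frac1n\sum_i\exp((G_i(w)/K)^{1/\theta})\le2$.

**Assumption 3.2 (Finite Moment).** For some $p>1$, we have $\frac1n\sum_iG_i(w)^p\le K^p$.

We also use one of two smoothness conditions. The first is the one in [18].

**Assumption 3.3 (Smooth Losses).** Every $\nabla\ell(\cdot,z_i)$ is $\beta$-Lipschitz.

**Assumption 3.4 (Smooth Risk).** The gradient $\nabla L_S$ is $\beta$-Lipschitz.

Write $A=\beta\Delta/K^2$. The phrase "sufficiently small" refers to a threshold depending only on $A$ and on $\theta$ or $p$.

## 4 Heavy-tailed Private Optimization with High Probability Bounds

**Table 1.** Bounds on $\|\nabla L_S\|$ for fixed $\beta,\Delta,K$. A dagger marks lower bounds for methods with private iterates and subexponentially many queries.

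| Source | Tails | Smoothness | Upper bound | Lower bound |
|---|---|---|---|---|
| [2] | Lipschitz | losses | $\tau^{2/3}$ | $\tau$ |
| [18] | sub-Weibull | losses | $\widetilde O(\tau^{1/4})$ | none |
| This paper | sub-Weibull | losses | $\tau^{2/3}\log^{\theta/3}(1/\tau)$ | same$^\dagger$ |
| This paper | $p>2$ | losses | $\tau^{2(p-1)/(3p-2)}$ | same up to logarithms$^\dagger$ |
| This paper | $1<p\le2$ | losses | $\tau^{1-1/p}$ | same |
| This paper | $p>1$ | risk | $\tau^{(p-1)/(2p-1)}$ | same up to logarithms$^\dagger$ |

**Algorithm 1: Normalized descent with clipped differences**

*Input:* a target $\alpha$, a threshold $c\ge\alpha$ and an epoch length $q$. Set $w_0=0$ and
$$
\eta=\frac{\alpha}{4\beta},\quad T=\Big\lceil\frac{11\beta\Delta}{\alpha^2}\Big\rceil,\quad \rho=\frac{\epsilon^2}{16\Lambda},\quad
\sigma_1^2=\frac{(24c)^2\lceil T/q\rceil}{n^2\rho},\quad \sigma_2^2=\frac{(\alpha/2)^2T}{n^2\rho}.
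$$
For $t=0,\dots,T-1$:

1. If $q$ divides $t$, set $v_t=\frac1n\sum_i\mathrm{clip}_{12c}(\nabla\ell(w_t,z_i))+\mathcal N(0,\sigma_1^2I)$.
2. Otherwise, set $v_t=v_{t-1}+\frac1n\sum_i\mathrm{clip}_{\alpha/4}(\nabla\ell(w_t,z_i)-\nabla\ell(w_{t-1},z_i))+\mathcal N(0,\sigma_2^2I)$.
3. If $\|v_t\|\le3\alpha/4$, return $w_t$. Otherwise, set $w_{t+1}=w_t-\eta v_t/\|v_t\|$.

If the loop finishes, return $w_T$.

**Theorem 4.1 (Privacy and Convergence for General Tails).** Algorithm 1 has private iterates for every loss. There is an absolute constant $C_0$ such that $\|\nabla L_S(\hat w)\|\le\alpha$ with probability at least $1-\gamma$ in each of the following cases.

(i) Assumption 3.3 holds, $q=\lfloor4c/\alpha\rfloor$, and $c\ge\alpha\ge C_0\big(b(c)+c\tau_\gamma+(\beta\Delta c\tau_\gamma^2)^{1/3}\big)$.

(ii) Assumption 3.4 holds, $q=1$, and $c\ge\alpha\ge C_0\big(b(c)+c\tau_\gamma+(\beta\Delta c^2\tau_\gamma^2)^{1/4}\big)$.

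In both cases $T\le n^2$.

**Theorem 4.2 (Convergence under Heavy Tails).** Let $\tau_\gamma$ be sufficiently small. With suitable inputs, Algorithm 1 satisfies the following with probability at least $1-\gamma$.

(i) Under Assumptions 3.1 and 3.3,
$$\|\nabla L_S(\hat w)\|=O_\theta\Big(K\big(A\tau_\gamma^2\log^\theta(1/\tau_\gamma)\big)^{1/3}\Big).$$

(ii) Under Assumptions 3.2 and 3.3,
$$\|\nabla L_S(\hat w)\|=O\Big(K(A\tau_\gamma^2)^{\frac{p-1}{3p-2}}+K\tau_\gamma^{1-1/p}\Big).$$

(iii) Under Assumptions 3.2 and 3.4,
$$\|\nabla L_S(\hat w)\|=O\Big(K(A\tau_\gamma^2)^{\frac{p-1}{4p-2}}\Big).$$

**Remark 4.1.** In the measure $\min\{\|\nabla L_S\|,\|\nabla L_S\|^2\}$ of [18], part (i) replaces $\widetilde O(\tau^{1/2})$ by $O(\tau_\gamma^{4/3}\log^{2\theta/3}(1/\tau_\gamma))$. The guarantee is for the returned point, and the confidence term is only added to $d$.

**Remark 4.2.** If $\nabla L_S$ is also bounded, the Lipschitz results apply with constant of order $K\log^\theta n$ or $Kn^{1/p}$. Against that baseline, part (i) replaces $\log n$ by $\log(1/\tau_\gamma)$, while part (ii) is a polynomial improvement. In part (ii), the first term dominates for $p>2$ and the second for $p<2$.

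## 5 Lower Bounds with a Multiscale Chain

One might hope to improve (1) by treating the few large gradients separately. We rule this out with an instance that is carried entirely by those gradients. In this section, $\delta\le n^{-2}$.

### 5.1 A Hard Instance on the Tail

At the optimal threshold for $p$-th moments, samples with gradient of size $c$ have total mass about $\alpha/c$. To contribute $\alpha$ to $\|\nabla L_S\|$, their average gradient must stay comparable to their Lipschitz constant until the problem is solved. In the standard chain of length $M$ [9], these two quantities differ by a factor of order $\sqrt M$.

Our function has a clock coordinate and about $M=B^J$ hidden vectors, called keys. Advancing the clock is downhill only when the current key has been found. The decrease accumulated so far is stored in at most $J$ blocks of coordinates, whose length scales grow geometrically. Large decreases are moved to wide blocks, where they create only a small gradient. The Lipschitz constant is then $O(J^{3/2}B)$, which is polylogarithmic in $M$ when $B=2$. A successful method must still correlate with every key.

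**Theorem 5.1 (Hardness on a Small Subpopulation).** There are absolute constants $C,\kappa>0$ with the following property. Let $B,J\ge2$ be integers, let $M=B^J$, and let $c,\beta>0$. Suppose that
$$d\ge CJ\log(Q/\delta),\qquad \pi:=JB\sqrt M\,\tau\le1 .$$
For every $Q$-query method with private iterates, there is a dataset such that:

(a) at most $\pi n$ losses are nonzero, and each is $c$-Lipschitz and $\beta$-smooth;

(b) $L_S(0)-\inf L_S\le\sqrt J\,M^{3/2}c^2\tau/\beta$;

(c) with probability at least $1/2$, $\ \|\nabla L_S(\hat w)\|\ge\kappa c\tau\sqrt{M/J}$.

### 5.2 Optimal Dependence on the Tail

**Theorem 5.2 (Lower Bounds under Heavy Tails).** Let $\tau$ be sufficiently small and let $C$ be a large absolute constant. In each case below, every $Q$-query method with private iterates has a dataset satisfying the stated assumptions on which the bound holds with probability at least $1/2$.

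(i) Under Assumptions 3.1 and 3.3, if $d\ge C\log(Q/\delta)$, then
$$\|\nabla L_S(\hat w)\|=\Omega_\theta\Big(K\big(A\tau^2\log^\theta(1/\tau)\big)^{1/3}\Big).$$

(ii) Under Assumptions 3.2 and 3.3 with $p>2$, if $d\ge C\log(1/\tau)\log(Q/\delta)$, then
$$\|\nabla L_S(\hat w)\|=\Omega_p\Big(K(A\tau^2)^{\frac{p-1}{3p-2}}\log^{-3/2}(1/\tau)\Big).$$

(iii) Under Assumptions 3.2 and 3.4 with $p>1$, if $d\ge C\log(1/\tau)\log(Q/\delta)$, then
$$\|\nabla L_S(\hat w)\|=\Omega_p\Big(K(A\tau^2)^{\frac{p-1}{4p-2}}\log^{-3/2}(1/\tau)\Big).$$

**Remark 5.1.** In these dimensions, $\tau_\gamma=\Theta(\tau)$ for constant $\gamma$. Part (i) therefore matches Theorem 4.2 in $n,d,\epsilon,\delta,\beta,\Delta$ and $K$. For polynomial $Q$, it needs only $d\gtrsim\log(1/\delta)$. Within this class, no rule for separating body from tail removes the factor $\log^{\theta/3}(1/\tau)$.

### 5.3 A Bound for All Private Algorithms

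For $p\le2$, the restriction to private iterates is unnecessary. The next statement is an empirical-risk version of the known mean estimation bound [13, 14], included for completeness.

**Theorem 5.3 (Unrestricted Lower Bound).** Suppose $d\ge C\Lambda$, $\tau\le1$ and $\tau^{2-2/p}\le A$. For every $(\epsilon,\delta)$-DP algorithm, there is a dataset satisfying Assumptions 3.2 and 3.3 on which $\|\nabla L_S(\hat w)\|=\Omega(K\tau^{1-1/p})$ with probability at least $1/10$.

**Remark 5.2.** Together with Theorem 4.2(ii), this shows that for fixed $A$ and $1<p\le2$ the minimax rate is $\Theta(K\tau^{1-1/p})$. The hard instance is quadratic, so non-convexity does not change the rate in this regime.

## 6 Conclusion

We determined how heavy tails affect private non-convex empirical risk minimization by gradient methods. The bounds match up to constants for sub-Weibull noise and for $p\le2$, and up to $\log^{3/2}(1/\tau)$ in the other cases. Theorem 5.2 does not cover algorithms that protect only their final output or make exponentially many queries. Algorithm 1 uses full batches and known problem parameters, and we have not evaluated it experimentally.

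# Appendix

## A Preliminaries

**Fact A.1 (Concentrated privacy [6]).** Adding $\mathcal N(0,\sigma^2I)$ to a query of sensitivity $s$ is $s^2/(2\sigma^2)$-zCDP. These parameters add under adaptive composition, and $\rho$-zCDP implies $(\rho+2\sqrt{\rho\Lambda},\delta)$-DP.

**Fact A.2 (Group privacy).** An $(\epsilon,\delta)$-DP algorithm is $(r\epsilon,re^{r\epsilon}\delta)$-DP with respect to changes of $r$ records.

**Fact A.3 (Gaussian norms [23, Chapter 2]).** For $Z\sim\mathcal N(0,I_m)$ and $x\ge0$,
$$\mathbb P(\|Z\|>\sqrt m+x)\le e^{-x^2/2},\qquad \mathbb P(\|Z\|/\sqrt m\notin[0.9,1.1])\le2e^{-m/250}.$$

**Lemma A.4.** Assumption 3.1 implies $b(c)\le2\sqrt{\Gamma(2\theta+1)}\,Ke^{-(c/K)^{1/\theta}/2}$. Assumption 3.2 implies $b(c)\le K^p/c^{p-1}$.

*Proof.* Let $G=G_i(w)$ for uniform $i$. In the first case, Markov's inequality gives $\mathbb P(G>x)\le2e^{-(x/K)^{1/\theta}}$. Integrating gives $\mathbb EG^2\le2\Gamma(2\theta+1)K^2$. Now use $\mathbb E(G-c)_+\le\sqrt{\mathbb EG^2\,\mathbb P(G>c)}$. In the second case, use $(x-c)_+\le x^p/c^{p-1}$. ∎

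## B Convergence of Algorithm 1

**Proof of Theorem 4.1.**

*Privacy.* Steps 1 and 2 have sensitivities $24c/n$ and $\alpha/(2n)$. Each kind of step contributes at most $\rho/2$ in total. Since $\rho+2\sqrt{\rho\Lambda}\le\epsilon$, the sequence $(v_t)$ is $(\epsilon,\delta)$-DP. It determines the iterates.

*Noise.* In both cases, $\alpha\le c$ and $\tau_\gamma\ge1/n$ give $\beta\Delta/\alpha^2\le n^2/C_0^3$. Hence $T\le n^2$.

Draw all the noise in advance. Let $Z_t$ be the sum of the noise added from the start of the current epoch through time $t$. It is a centered isotropic Gaussian with coordinate variance at most $\sigma_1^2+(q-1)\sigma_2^2$. This variance is
$$
O\Big(\frac{c^2+c\beta\Delta/\alpha}{n^2\rho}\Big)\ \text{ in case (i)},\qquad
O\Big(\frac{c^2+c^2\beta\Delta/\alpha^2}{n^2\rho}\Big)\ \text{ in case (ii)}.
$$
By Fact A.3, with probability $1-\gamma$ every $\|Z_t\|$ is at most $\sqrt d+\sqrt{2\log(T/\gamma)}$ standard deviations. For large $C_0$, this gives $\max_t\|Z_t\|\le\alpha/8$. We work on that event, and note that $b(c)\le\alpha/8$.

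*Estimation.* Let $w_a$ be the first point of the current epoch and let $g=\nabla L_S(w_a)$. Let $\bar g$ be the clipped mean in Step 1 at $w_a$. Step 2 occurs only in case (i), where its clipping is inactive because $\beta\eta=\alpha/4$. Therefore
$$
v_t=\bar g+\nabla L_S(w_t)-g+Z_t,\qquad \|\nabla L_S(w_t)-g\|\le\beta q\eta\le c .
$$

Suppose $\|g\|\le10c$. Clipping moves the $i$-th gradient by at most $(G_i(w_a)-c)_+$, so $\|v_t-\nabla L_S(w_t)\|\le\alpha/4$. If the algorithm stops, then $\|\nabla L_S(w_t)\|\le\alpha$. Otherwise,
$$\langle\nabla L_S(w_t),v_t/\|v_t\|\rangle\ge\alpha/2.\tag{2}$$

Suppose instead that $\|g\|>10c$. Clipping is non-expansive, so $\|\bar g-\mathrm{clip}_{12c}(g)\|\le c+b(c)$. Hence $\|v_t-\mathrm{clip}_{12c}(g)\|\le3c$. It follows that $\|v_t\|\ge7c$, so the algorithm does not stop. The angle between $v_t$ and $g$ is acute and has sine at most $0.3$. The left side of (2) is thus at least $9c-c$, and (2) holds again.

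*Descent.* By smoothness and (2), each update decreases $L_S$ by at least $\eta\alpha/2-\beta\eta^2/2=3\alpha^2/(32\beta)$. A total of $T$ updates would decrease it by more than $\Delta$. So the algorithm stops in Step 3, at a point with gradient norm at most $\alpha$. ∎

**Proof of Theorem 4.2.** In the three cases, take respectively
$$
c=K(2\log(1/\tau_\gamma))^\theta,\qquad
c=K\min\{\tau_\gamma^{-1/p},(A\tau_\gamma^2)^{-1/(3p-2)}\},\qquad
c=K(A\tau_\gamma^2)^{-1/(4p-2)}.
$$
Replace $b(c)$ by its bound from Lemma A.4, and set $\alpha$ equal to the resulting expression in Theorem 4.1. Substitution gives the stated orders. For small $\tau_\gamma$ we have $\alpha\le c$, and the terms omitted in (i) and (iii) are of lower order. ∎

## C The Multiscale Chain

Fix $B,J\ge2$ and an integer $m\ge1$. Put $M=B^J$ and $N=J^{3/2}B$. Since $J^3\le2^{J+2}$, we have $N^2\le16M$. Implicit constants in this appendix are absolute.

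### C.1 Construction

**Levels.** Let $\Sigma_0$ be the word of $B+1$ zeros. For $j\ge1$, let
$$\Sigma_j=j\,\Sigma_{j-1}\,j\,\Sigma_{j-1}\cdots\Sigma_{j-1}\,j,$$
with $B$ copies of $\Sigma_{j-1}$. Each letter $i\le j$ occurs $(B+1)B^{j-i}$ times in $\Sigma_j$.

Write $\Sigma_{J-1}=(j_1,\dots,j_H)$, so that $H\le3M$. Index $v$ has *level* $j_v$ and *width* $s_v=B^{j_v}$. Set $s_0=s_1$ and $s_{H+1}=s_H$. Adjacent widths differ by a factor of at most $B$. Define
$$V=\{v:j_{v-1}=j_v=j_{v+1}=0\},\qquad |V|=(B-1)B^{J-1}\ge M/2 .$$

**Times and ancestors.** Put $l_v=16(s_{v-1}+s_v+s_{v+1})\ge48$, $t_0=0$ and $t_v=t_{v-1}+l_v$. Let $v^-$ be the last index before $v$ of strictly higher level, or $0$ if there is none. Put $R_v=t_v-t_{v^-}$.

The nonzero indices among $v^-,(v^-)^-,\dots$ are the *ancestors* of $v$. Their levels increase strictly. If $v'$ is an ancestor of $v$, then all indices in $(v',v]$ have level below $j_{v'}$.

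The indices in $(v^-,v]$ lie in one copy of $\Sigma_j$, where $j=j_v$. The sum of the $l$'s over that copy is at most $16\big(3(j+1)(B+1)B^j+2B^{j+1}\big)$. The same bound applies to the whole word with $j=J-1$. Hence
$$R_v\le88JBs_v,\qquad t_H\le88JM.\tag{3}$$

**Variables.** There is a clock $t\in\mathbb R$. Each level $j$ has five *registers* in $\mathbb R^m$, of width $B^j$, assigned cyclically to the successive occurrences of the letter $j$. Let $y$ collect all $5J$ registers, and let $y_{(v)}$ be the register of index $v$. Put
$$P(x)=\frac{x}{\sqrt{1+\|x\|^2}},\qquad x_v=P(y_{(v)}/s_v).$$

**Gates and hints.** A record $z$ consists of keys $u_1,\dots,u_H\in\mathbb R^m$ and hints $\zeta_v\in\mathbb R^m$ for $v\in V$. Let $\Psi(x)=3x^2-2x^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. Define
$$
a_v=\langle\mathrm{clip}_2(u_v),x_v\rangle,\qquad h_v=\Psi(4a_v-1),\qquad g_v=\Psi(3h_v-1),
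$$
$$
e_v=\langle\mathrm{clip}_{3N}(\zeta_v),x_v\rangle\ \ (v\in V),\qquad e_v=a_v\ \ (v\notin V).
$$
At the ends, set $h_0=g_0=1$ and $h_{H+1}=g_{H+1}=e_0=e_{H+1}=0$.

**The function.** Put $W_0=0$ and $W_v=W_{v^-}+R_vg_v$, so that $0\le W_v\le t_v$. For $0\le v\le H$, let
$$
I_v=(s_v+s_{v+1})\big[h_v(2+e_{v+1})+h_{v+1}(2+e_v)\big],\qquad E_v=t_v-2W_v-I_v .
$$
The term $W_v$ stores the accumulated decrease. The term $I_v$ lets each open gate point toward its neighboring keys.

Let $E(t,y)$ interpolate the values $E(t_v,y)=E_v(y)$ linearly in $t$. Extend it with slope $-1$ for $t\le0$ and slope $+1$ for $t\ge t_H$. Let $\phi(0)=0$ and $\phi'(x)=\min\{1,(x-2)_+\}$. Finally, define
$$
f_z(t,y)=\frac12\int_{t-1}^{t+1}E(t',y)\,dt'+\sum_{\text{registers }y'\text{ of width }s}s\,\phi(\|y'\|/s).
$$

### C.2 Properties

**Lemma C.1 (Regularity).** There is an absolute constant $C_1$ such that every $f_z$ is $C_1N$-Lipschitz and $C_1N$-smooth, and $f_z(0)-\inf f_z\le C_1JM$.

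*Proof.* Each of $h_v,g_v,e_v$ is $O(1)$, with a gradient of norm $O(1/s_v)$ and Lipschitz constant $O(1/s_v^2)$. For $e_v$ with $v\in V$, these bounds carry an extra factor $N$.

The sum $W_v$ has at most $J$ terms, on different registers. By (3), each term is $O(JB)$-Lipschitz and $O(JB)$-smooth. So $W_v$ is $O(N)$-Lipschitz and $O(N)$-smooth.

If neither $v$ nor $v+1$ lies in $V$, then $|I_v|=O(s_v+s_{v+1})$, and $I_v$ is $O(B)$-Lipschitz and $O(B)$-smooth. Otherwise $s_v=s_{v+1}=1$, and all three bounds are $O(N)$.

Every $v'\in(v^-,v)$ satisfies $(v')^-\ge v^-$. Iterating $v'\mapsto(v')^-$ from $v-1$ therefore reaches $v^-$, which gives $0\le W_{v-1}-W_{v^-}\le R_v-l_v$. Thus
$$l_v-R_v(1-g_v)\le W_v-W_{v-1}\le R_vg_v.\tag{4}$$
By (3) and (4), the slopes $D_v=(E_v-E_{v-1})/l_v$ are $O(N)$.

It follows that $E$ and $\nabla_yE$ are $O(N)$-Lipschitz in $(t,y)$. So is $\partial_tf_z=\frac12(E(t+1,y)-E(t-1,y))$. The penalty is $\sqrt{5J}$-Lipschitz and $1$-smooth. This proves the first two claims.

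The last claim follows from $|E_v|\le t_H+O(M+N)=O(JM)$, because the penalty is nonnegative and vanishes at $0$. ∎

Call a record *exact* if $\zeta_v=u_v$ for all $v\in V$ and $\|u_v\|\in[0.9,1.1]$ for all $v$.

**Lemma C.2 (No Early Stationary Points).** If $z$ is exact and $\|\nabla f_z(t,y)\|\le\eta_0:=1/200$, then $a_H>1/4$.

*Proof.* For an exact record, $e_v=a_v$ and $2+e_v\in[0.9,3.1]$. Apart from the penalty and a function of $t$ alone, $f_z$ equals $\sum_v\chi_v(t)E_v(y)$. The $\chi_v$ are averaged interpolation weights, so they are nonnegative and sum to one. Since $l_v\ge48$,
$$
\chi_v\ge0.9\ \text{ on }[t_v-1,t_v+1],\qquad \chi_{v-1}+\chi_v\ge0.9\ \text{ on }[t_{v-1}-1,t_v+1].
$$

*Step 1: keys do not interfere.* Call an index *live* if it appears in some $E_v$ with $\chi_v(t)>0$. Let $t_v$ be the node nearest to $t$. Only $\chi_{v-1},\chi_v,\chi_{v+1}$ can be nonzero. A live index therefore lies in $\{v-1,\dots,v+2\}$, or is an earlier ancestor of $v-1$, $v$ or $v+1$. Such an ancestor is the last occurrence of its letter before $v-1$. The live indices of each level thus lie among five consecutive occurrences, and use different registers.

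Now let $v$ be any live index and put $x=y_{(v)}/s_v$. Then
$$\nabla_{y_{(v)}}f_z=-\mu_vP'(x)u_v+\phi'(\|x\|)\frac{x}{\|x\|},\tag{5}$$
where $\mu_v=-s_v^{-1}\partial_{a_v}\sum_{v'}\chi_{v'}E_{v'}$, and the last term is zero at $x=0$. Every contribution to $\mu_v$ is nonnegative. Keeping those from $I_{v-1}$ and $I_v$ gives
$$\mu_v\ge3.6(\chi_{v-1}+\chi_v)\Psi'(4a_v-1)+\chi_{v-1}h_{v-1}+\chi_vh_{v+1}.\tag{6}$$

*Step 2: if $v$ is live and $a_v\le1/2$, then $\mu_v\le0.2$.* Let $\varrho=\sqrt{1+\|x\|^2}$. The Jacobian $P'(x)$ has eigenvalue $\varrho^{-3}$ along $x$ and $\varrho^{-1}$ on $x^\perp$.

Suppose $\|x\|\le2$ or $\langle u_v,x\rangle\le0$. The two terms in (5) then have nonnegative inner product, so each has norm at most $\eta_0$. The second term gives $\|x\|<3$. The first then gives $\mu_v\le\eta_0\varrho^3/0.9\le36\eta_0$.

Otherwise, the component of $u_v$ along $x$ is $a_v\varrho/\|x\|\le\sqrt5/4$, so its orthogonal component has norm at least $0.7$. The orthogonal part of (5) gives $\mu_v\le\eta_0\varrho/0.7$. The radial part then gives $\phi'(\|x\|)\le2\eta_0$. Hence $\|x\|<3$ and $\mu_v\le5\eta_0$.

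*Step 3: current gates are fully open or fully closed.* Let $1\le v\le H$ and $t\in[t_{v-1}-1,t_v+1]$. If $h_v\in[1/3,2/3]$, then $4a_v-1\in[1/3,2/3]$. So $a_v\le1/2$ and $\Psi'(4a_v-1)\ge4/3$. By (6), $\mu_v>4$, which contradicts Step 2. Thus either $h_v<1/3$ and $g_v=0$, or $h_v>2/3$ and $g_v=1$.

*Step 4: neighboring gates agree.* Let $|t-t_v|\le1$ with $0\le v<H$. Suppose exactly one of $g_v,g_{v+1}$ equals $1$. The other index has $a\le1/2$, and (6) gives it $\mu\ge0.9\cdot\frac23$. This contradicts Step 2, so $g_v=g_{v+1}$.

*Step 5: the clock derivative.* Since $0\le I_v\le6.2(s_v+s_{v+1})$, we have $|I_v-I_{v-1}|\le l_v/2$. By (4),
$$g_v=1\ \Rightarrow\ D_v\le-\tfrac12,\qquad g_v=0\ \Rightarrow\ D_v\ge\tfrac12 .$$
These implications also hold for the outer slopes $D_0=-1$ and $D_{H+1}=1$.

The derivative $\partial_tf_z$ is the average slope over $[t-1,t+1]$. By Steps 3 and 4, its absolute value is at least $1/2$ unless $|t-t_H|\le1$ and $g_H=1$. Therefore $g_H=1$, which implies $a_H>1/4$. ∎

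## D Tracing Many Keys

A query that opens a gate may reveal the key exactly. The next lemma therefore lets the tracing vectors depend on the keys, at a cost given by their divergence.

**Lemma D.1 (Tracing).** Let $\delta\le n^{-2}$, $r=\lceil\Lambda/(4\epsilon)\rceil$, $kr\le n$ and $N\ge1$. For $v$ in a finite set $V$ and $i\le k$, draw $u_v,\xi_{iv}\sim\mathcal N(0,I_m/m)$ independently, and put $\zeta_{iv}=u_v+N\xi_{iv}$. For each $i$, let the dataset contain $r$ copies of a record determined by $u$ and $(\zeta_{iv})_v$. Let its other records be fixed.

Let $Y$ be the output of an $(\epsilon,\delta)$-DP algorithm, and let $X_v=X_v(Y,u)$ lie in the unit ball. Suppose that, whenever all $\zeta$'s, the other keys and the algorithm's coins are fixed, the map $u_v\mapsto X_v$ is Lipschitz with divergence at most $D$ almost everywhere. Then
$$
\frac1{|V|}\sum_{v\in V}\mathbb E\langle X_v,u_v\rangle\le\frac Dm+\frac{4k\sqrt\Lambda}{N\sqrt{m|V|}}+\frac6{\sqrt n}.
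$$

*Proof.* The joint log-density of $(u,\zeta)$ has $u_v$-gradient $-mu_v+\frac mN\sum_i\xi_{iv}$. Integration by parts in $u_v$ gives
$$\mathbb E\langle X_v,u_v\rangle\le\frac Dm+\frac1N\sum_i\mathbb E\langle X_v,\xi_{iv}\rangle.\tag{7}$$

Let $Z_i=\sqrt{m/|V|}\sum_v\langle X_v,\xi_{iv}\rangle$. Run the algorithm with $(\xi_{iv})_v$ replaced by an independent copy, but keep the original $\xi_{iv}$ in this score. Given that output and $u$, the score is a centered Gaussian of variance at most one. The two datasets differ in at most $r$ records, so Fact A.2 gives
$$\mathbb P(Z_i>x)\le e^{r\epsilon-x^2/2}+re^{r\epsilon}\delta\qquad(x\ge0).$$

By Cauchy–Schwarz, $Z_i$ is at most the norm of a standard Gaussian vector in dimension $m|V|$. Fact A.3 then gives $\mathbb E(Z_i-2\sqrt{m|V|})_+\le1$. Integrating the tail and using $r\epsilon\le\Lambda/4+1$, we obtain
$$
\mathbb EZ_i\le\sqrt{2r\epsilon}+2.3+2\sqrt{m|V|}\,re^{r\epsilon}\delta\le4\sqrt\Lambda+6\sqrt{m|V|}\,r\delta^{3/4}.
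$$
Average (7) over $v$ and use $kr\delta^{3/4}\le n^{-1/2}$. ∎

## E Lower Bounds

**Proof of Theorem 5.1.**

*The dataset.* Set
$$m=\Big\lfloor\frac{d-1}{5J}\Big\rfloor,\qquad r=\Big\lceil\frac{\Lambda}{4\epsilon}\Big\rceil,\qquad k=\Big\lfloor\frac N{200}\sqrt{\frac{mM}{\Lambda}}\Big\rfloor .$$
Unused coordinates of $\mathbb R^d$ are ignored. For large $C$, we have $m\ge(C/10)\log(Q/\delta)$ and
$$\pi/6000\le kr/n\le\pi/200 .$$
Since $N^2\le16M$, we also have $k\ge\max\{\sqrt M,C'N^2\}$, where $C'$ can be made arbitrarily large by increasing $C$. In particular, $n\ge10^6$ and $H\le3n^2$.

Draw all $H$ keys from $\mathcal N(0,I_m/m)$, and draw hints $\zeta_{iv}$ as in Lemma D.1. Let $z_i$ consist of the keys and the $i$-th row of hints. The dataset has $r$ copies of each $z_i$, with loss
$$\ell(w,z)=\frac{c^2}{C_1N\beta}f_z(\beta w/c),$$
and $n-kr$ zero losses. Lemma C.1 and the identity $\pi/N=\tau\sqrt{M/J}$ give (a) and (b) for every realization.

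From now on, we identify a query $w$ with $(t,y)=\beta w/c$. A query *hits* $v$ if $\langle u_v,x_v\rangle\ge1/4$. Near any query that does not hit $v$, both $h_v$ and $g_v$ vanish.

*Step 1: success hits the last key.* Let $\mathcal G$ be the event that all the vectors $u_v$, $\xi_{iv}$ and $k^{-1/2}\sum_i\xi_{iv}$ have norm in $[0.9,1.1]$. By Fact A.3,
$$\mathbb P(\mathcal G^c)\le2H(k+2)e^{-m/250}\le0.01 .$$
On $\mathcal G$, no clipping in the construction is active.

Let $\bar f=\frac1k\sum_if_{z_i}$, and let $f^*$ be the function of the exact record with the same keys. The hints enter linearly, and only through terms $I_v$ with $s_v=s_{v+1}=1$. At most three weights $\chi_v$ are nonzero, and $|\chi_v'|\le1$. Hence, everywhere,
$$\|\nabla\bar f-\nabla f^*\|=O(N/\sqrt k)\le1/400 .$$
By Lemma C.2, on $\mathcal G$ any point with $\|\nabla\bar f\|\le1/400$ hits $H$.

*Step 2: keys cannot be skipped.* Fix $v\ge2$. Run the method, with the same coins, on modified losses in which $h_{v'}=g_{v'}=0$ for all $v'\ge v-1$. These losses involve neither $u_v$ nor its hints. The modified queries are thus independent of $u_v$, and one of them hits $v$ with probability at most $Qe^{-m/32}$.

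The real and modified runs make the same queries up to and including the first one that hits an index at least $v-1$. Take a union bound over $v$. Except with probability $HQe^{-m/32}\le0.01$, the largest index hit so far never increases by more than one. In that case, hitting $H$ implies hitting every index.

*Step 3: a smooth substitute for the first hit.* Fix $v\in V$, and let $x^{(q)}$ be the value of $x_v$ at query $q$. Put $\lambda=8\log(1000Q)$ and
$$
\nu_q=\min\{1,e^{\lambda(\langle u_v,x^{(q)}\rangle-1/4)}\},\qquad
\omega_q=\nu_q\prod_{q'<q}(1-\nu_{q'}),\qquad X_v=\sum_q\omega_qx^{(q)} .
$$
Then $\sum_q\omega_q\le1$, with equality if $v$ is hit. Also $\nu_q(\frac18-\langle u_v,x^{(q)}\rangle)_+\le e^{-\lambda/8}$. Consequently $\|X_v\|\le1$ and
$$\langle X_v,u_v\rangle\ge\tfrac18\mathbf 1\{v\text{ is hit}\}-0.001.\tag{8}$$

Now fix all hints, the other keys and the coins. Consider the run with only $h_v$ and $g_v$ set to zero. Because $v\in V$, its queries do not depend on $u_v$. They agree with the real queries through the first hit of $v$, and all later weights vanish. So $X_v$ may be computed from these fixed queries, and it is Lipschitz in $u_v$.

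Direct differentiation gives
$$\sum_q\Big|\frac{\partial\omega_q}{\partial\nu_j}\Big|\le2\prod_{q'<j}(1-\nu_{q'}),\qquad \|\nabla_{u_v}\nu_j\|\le\lambda\nu_j .$$
Therefore $\operatorname{div}X_v\le\sum_q\|\nabla_{u_v}\omega_q\|\le2\lambda\sum_j\omega_j\le2\lambda$.

*Step 4: contradiction.* Condition on the keys outside $V$, and apply Lemma D.1 with $Y$ the sequence of queries. For large $C$,
$$\frac1{|V|}\sum_v\mathbb E\langle X_v,u_v\rangle\le\frac{2\lambda}m+\frac{4\sqrt2}{200}+\frac6{\sqrt n}<0.05 .$$

Suppose that, for every realization in $\mathcal G$, the output satisfies $\|\nabla\bar f\|\le1/400$ with probability at least $1/2$. By Steps 1 and 2, every key is hit with probability at least $0.48$. Then (8) makes the same average at least $0.059$, a contradiction.

Hence, for some realization, with probability at least $1/2$,
$$\|\nabla L_S(\hat w)\|\ge\frac{kr}{n}\cdot\frac{c}{400C_1N}=\Omega\big(c\tau\sqrt{M/J}\big).\qquad∎$$

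**Proof of Theorem 5.2.**

(i) Take $J=2$ and $c=\frac K2(\frac18\log(1/\tau))^\theta$. Let $B$ be the largest integer with $\sqrt2B^3c^2\tau\le\beta\Delta$. For small $\tau$, we have $B\ge2$ and $\pi=2B^2\tau\le\tau^{1/4}$. Theorem 5.1 gives a gap of at most $\Delta$ and gradient norm
$$\Omega(c\tau B)=\Omega\big((\beta\Delta c\tau^2)^{1/3}\big).$$

It remains to check the tail. Since $\|\nabla L_S\|\le\pi c$, nonzero losses have $G_i\le2c$ and zero losses have $G_i\le\pi c$. For small $\tau$,
$$\frac1n\sum_i e^{(G_i/K)^{1/\theta}}\le\pi\tau^{-1/8}+e^{(\pi c/K)^{1/\theta}}\le2 .$$

(ii) Put
$$c=K(A\tau^2)^{-1/(3p-2)},\qquad \alpha=K^p/c^{p-1},\qquad M_*=(\alpha/(c\tau))^2 .$$
Then $\alpha^3=\beta\Delta c\tau^2$. Since $p>2$, we have $M_*\to\infty$ as $\tau\to0$.

Take $B=2$, and let $J$ be the largest integer with $J2^{J/2}\le2^{-p-1}\sqrt{M_*}$. For small $\tau$,
$$2\le J=O(\log(1/\tau)),\qquad \pi\le2^{-p}\alpha/c=(K/2c)^p\le1 .$$
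The dataset from Theorem 5.1 satisfies
$$\frac1n\sum_iG_i^p\le\frac{2^p}n\sum_i\|\nabla\ell(w,z_i)\|^p\le\pi(2c)^p\le K^p .$$
Its gap is at most $M_*^{3/2}c^2\tau/\beta=\alpha^3/(\beta c\tau^2)=\Delta$. By maximality of $J$, we have $\sqrt M=\Omega_p(\sqrt{M_*}/J)$. The gradient norm is therefore $\Omega_p(\alpha/J^{3/2})$.

(iii) Put $c=K(A\tau^2)^{-1/(4p-2)}$, and define $\alpha,M_*,B,J$ from $c$ as in (ii). Now $\alpha^4=\beta\Delta c^2\tau^2$, and $M_*\to\infty$ for every $p>1$.

Apply Theorem 5.1 with per-sample smoothness $\beta/\pi$. By (a), the risk is $\beta$-smooth. Since $\pi\le\alpha/c$, its gap is at most $\pi\alpha^3/(\beta c\tau^2)\le\Delta$. The moment and gradient bounds follow as in (ii). ∎

**Proof of Theorem 5.3.** Use the distribution of Lemma D.1 with $|V|=1$, $m=d$, $N=1$ and $k=\lfloor\sqrt{d/\Lambda}/200\rfloor$. For large $C$, we have $k\ge10^6$, and $\pi_0=kr/n$ satisfies $\pi_0=\Theta(\tau)$ and $\pi_0\le\tau$.

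Put $c=K\pi_0^{-1/p}/6$. Give each copy of record $i$ the loss $\frac\beta2\|w\|^2-c\langle\mathrm{clip}_3(\zeta_i),w\rangle$, and give every other record the loss $\frac\beta2\|w\|^2$. The noise moment is at most $\pi_0(6c)^p=K^p$. The gap is at most $(3c\pi_0)^2/(2\beta)\le\Delta$.

Let $X=\mathrm{clip}_1(\beta\hat w/(c\pi_0))$. With the hints fixed, $X$ does not depend on $u$. Lemma D.1 with $D=0$ gives $\mathbb E\langle X,u\rangle<0.05$.

Suppose that $\|\nabla L_S(\hat w)\|\le c\pi_0/10$ with probability at least $0.9$ on every such dataset. By Fact A.3, with probability at least $0.89$ we have both $\|u\|\in[0.9,1.1]$ and $\|\beta\hat w/(c\pi_0)-u\|\le0.2$. On that event $\|X-u\|\le0.3$, so $\langle X,u\rangle\ge0.54$. Applying Cauchy–Schwarz on the complement gives
$$\mathbb E\langle X,u\rangle\ge0.89\cdot0.54-\sqrt{0.11}>0.05,$$
a contradiction. Since $c\pi_0=\Theta(K\tau^{1-1/p})$, the theorem follows. ∎
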